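# Weak Relative Majorization in Large Samples: Applications to the Range of Minimum Divergence Estimates

Claude

*Autonomous unpublished manuscript*

*Abstract:* - Weak relative majorization prefers one discrete distribution to another when it fits the sample at least as well for every divergence in a large class. We ask what this pre-order learns as the sample grows. For two distributions whose probabilities are ordered outside a finite set, we give a necessary and sufficient condition for eventual dominance. Among such pairs, the true distribution eventually dominates an alternative only if the two differ in finitely many cells. We then consider one-parameter exponential families on a countably infinite set. We assume that the sufficient statistic has a unique minimum and tends to infinity, and that the parameter ranges over a half-line ending inside the natural parameter space. With probability tending to one, the pre-order reduces to two inequalities, and the undominated parameters are those not exceeding an explicit statistic. Every smaller parameter is the minimum divergence estimate for some divergence, chosen after seeing the sample. The almost sure upper limit of the statistic exceeds the true parameter by the abscissa of convergence of a Dirichlet series. This excess is 0 for the Poisson family and 1 for the zeta family.

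*Key-Words:* - Relative majorization; minimum divergence estimation; consistency; exponential family; empty cells; abscissa of convergence

## 1 Introduction

A minimum divergence estimate depends on the divergence, so it is useful to know which comparisons of fit hold whatever divergence is chosen. Lando and Bertoli-Barsotti [8] extended the relative majorization of Joe [7] to a weak pre-order which serves this purpose when some cells are empty. On an infinite support some cells are empty at every sample size. In this paper we ask whether the pre-order is consistent: does the true distribution eventually come ahead of a false one, and which parameters does the pre-order eventually rule out?

Earlier work addresses related but different questions. The large-sample theory of minimum divergence estimation in discrete models [9], [12] fixes the divergence, whereas the pre-order involves all divergences at once. The existence of least elements in convex sets has been characterized through submodularity [3], [6], [11], without any sampling. The large-sample comparison in [10] concerns products of given experiments rather than an empirical benchmark. To our knowledge, the sampling behaviour of the pre-order of [8] has not been determined before.

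Section 2 collects the tools. Section 3.1 treats two fixed distributions whose probabilities are ordered outside a finite set, and gives an exact criterion for eventual dominance. Section 3.2 treats one-parameter exponential families with a one-sided unbounded sufficient statistic and a parameter range bounded above. There we determine the whole pre-order with probability tending to one. It rules out the parameters above an explicit statistic $R_n$, and no others. Section 3.3 shows that $R_n$ is strongly consistent exactly when the number of cells grows subexponentially in the sufficient statistic. Section 3.4 applies the results to the Poisson example of [8] and to the zeta family, and shows that two-sided tails can behave differently.

## 2 Notation and preliminary results

Let $S$ be a finite or countable set of cells. The distributions $G,H,K$ have strictly positive masses $g_i,h_i,k_i$. The observations $X_1,X_2,\dots$ are independent with distribution $G$. The empirical distribution $F$ of the first $n$ has frequencies $f_i$ and support $S_F$. We write $f(E)=\sum_{i\in E}f_i$. "Eventually" means for all sufficiently large $n$.

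For a decreasing convex function $\phi$ on $(0,\infty)$, put
$$d_\phi(H)=\sum_{i\in S_F}f_i\,\phi(h_i/f_i).$$

**Definition 1.** We say that $H$ *dominates* $K$, and write $H\precsim K$, if $d_\phi(H)\le d_\phi(K)$ for every such $\phi$.

This is the relation $H\precsim^w_FK$ of [8, Proposition 1′]. Our wording is that of decision theory, in which the better fit dominates.

For $H\ne K$, let
$$A=\{i:h_i>k_i\},\qquad B=\{i:h_i<k_i\},$$
$$\Delta(y)=\sum_i\min(h_i,y_i)-\sum_i\min(k_i,y_i).$$
On finitely many points, a decreasing convex function is a constant plus a nonnegative combination of functions $(t-u)_+$. Hence
$$H\precsim K\iff \Delta(tf)\ge0\ \text{ for all }t>0.\tag{1}$$
Let $u_i(s)$ be the length of the part of $[0,s]$ lying between $h_i$ and $k_i$. For summable $y\ge0$,
$$\begin{aligned}\Delta(y)&=\sum_Au_i(y_i)-\sum_Bu_i(y_i)\\&=\sum_i(y_i-k_i)_+-\sum_i(y_i-h_i)_+\\&=\sum_i(k_i-y_i)_+-\sum_i(h_i-y_i)_+.\end{aligned}\tag{2}$$
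Thus $\Delta$ increases with the coordinates in $A$ and decreases with those in $B$. Since $\sum_A(h_i-k_i)=\sum_B(k_i-h_i)$,
$$\Delta(y)\ge0\quad\text{whenever }y_i\ge h_i\text{ on }A.\tag{3}$$
Taking $t$ large in (1), and then $t$ near the first point at which a term in the second or first line of (2) becomes positive, we see that $H\precsim K$ implies
$$H(S_F)\ge K(S_F),\qquad \max_S\frac{f_i}{h_i}\le\max_S\frac{f_i}{k_i},\qquad \max_B\frac{f_i}{h_i}\le\max_A\frac{f_i}{k_i}.\tag{4}$$
If $H\precsim K$ and $H(S_F)>K(S_F)$, then $d_\phi(H)<d_\phi(K)$ for every strictly decreasing convex $\phi$. Indeed, for small $c>0$ the function $\phi(u)+cu$ is still decreasing on the range of the ratios.

We shall use the multinomial central limit theorem in the following form. For finitely many fixed cells, the differences $\sqrt n(f_i/g_i-f_j/g_j)$ converge jointly in law to $Z_i/\sqrt{g_i}-Z_j/\sqrt{g_j}$, with $Z_i$ independent standard normal. The same holds when the ratios are replaced by their logarithms.

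The first lemma is standard. It is a discrete analogue of the weighted Glivenko–Cantelli theorem [14].

**Lemma 1.** Let $E\subseteq S$ and let $w_i>0$. Almost surely:

i) if $\sum_Eg_i/w_i<\infty$, then $\sum_E|f_i-g_i|/w_i\to0$;

ii) otherwise $\limsup_n 1_E(X_n)/(nw_{X_n})=\infty$, and so $\limsup_n\max_Ef_i/w_i=\infty$.

*Proof.* The variables $1_E(X_n)/w_{X_n}$ have mean $\sum_Eg_i/w_i$, and their sample mean is $\sum_Ef_i/w_i$. The strong law and Scheffé's lemma give i). The second Borel–Cantelli lemma and $f_{X_n}\ge1/n$ give ii). ∎

The second lemma shows that, when $H$ fits well on a large finite set, the last inequality in (4) decides the comparison.

**Lemma 2.** Suppose that $A\subseteq J\subseteq S_F$, and put $\gamma=\max_J|h_i/f_i-1|$. Assume that
$$f(S\setminus J)\le\min_Af_i,\qquad 2\gamma\le\sum_J(k_i-h_i)_+ .$$
Then $H\precsim K$ if and only if $\max_Bf_i/h_i\le\max_Af_i/k_i$.

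*Proof.* Necessity is in (4). For sufficiency we verify (1) on three ranges of $t$. For $t\ge1+\gamma$, use (3).

For $|t-1|\le\gamma$ we have $|tf_i-h_i|\le2\gamma f_i$ on $J$. In the last line of (2), a cell outside $J$ contributes a nonnegative amount, and a cell of $J$ contributes at least $(k_i-h_i)_+-2\gamma f_i$. The total is nonnegative.

For $t\le1-\gamma$ we have $tf_i\le h_i$ on $J$. Let $t_0=\min_Ak_i/f_i$ be attained at $j$. By assumption $h_i\ge t_0f_i$ on $B$. The first line of (2) gives
$$\Delta(tf)\ge f_j(t-t_0)_+-f(S\setminus J)(t-t_0)_+\ge0.\qquad∎$$

## 3 Large samples and majorization

### 3.1 Dominance between two distributions

In this section one of the sets $A$, $B$ is assumed finite. This covers any two members of a family on the nonnegative integers with strictly monotone likelihood ratio. For $0<\varepsilon<1/2$, let $g^\varepsilon$ equal $(1-\varepsilon)g$ on $A$, $(1+\varepsilon)g$ on $B$, and $g$ elsewhere.

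**Theorem 1.** Let $H\neq K$, with $A$ or $B$ finite. The event that $H\precsim K$ eventually has probability one if the following three conditions hold, and probability zero otherwise:

a) $A$ is finite;

b) $\sum_Bg_i/h_i<\infty$;

c) for some $\varepsilon$, $\Delta(tg^\varepsilon)\ge0$ for all $t>0$.

If a) fails, then almost surely $H\precsim K$ holds for only finitely many $n$.

*Proof.* If $A$ is infinite, then $B$ is finite and eventually $B\subseteq S_F$. From then on
$$H(S_F)-K(S_F)=-\sum_{i\notin S_F}(h_i-k_i)<0,$$
which violates (4).

Now let $A$ be finite. Then $\max_Af_i/k_i$ is bounded. If b) fails, Lemma 1 shows that (4) is almost surely violated infinitely often.

Assume a) and b), and put $M=\max_Ah_i/g_i$. By (3), for $t\ge2M$ we have $\Delta(tg^\varepsilon)\ge0$ and, eventually, $\Delta(tf)\ge0$. Choose a finite nonempty $B_0\subseteq B$ with $\sum_{B\setminus B_0}g_i/h_i<1/(4M)$. Let $\Delta_0\ge\Delta$ be the first line of (2) with $B$ replaced by $B_0$. For $t\le2M$ the omitted terms vanish at $tg^\varepsilon$. By Lemma 1, they eventually vanish at $tf$ as well.

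Suppose that c) holds. Eventually $f\ge g^\varepsilon$ on $A$ and $f\le g^\varepsilon$ on $B_0$. Then, for $t\le2M$,
$$\Delta(tf)=\Delta_0(tf)\ge\Delta_0(tg^\varepsilon)\ge0,$$
so $H\precsim K$.

Suppose that c) fails. For every $\varepsilon$ there is then a $t<2M$ with $\Delta_0(tg^\varepsilon)<0$. Consider the event
$$\max_Af_i/g_i<\min_{B_0}f_i/g_i .$$
Its probability has a positive limit by the central limit theorem. By the Hewitt–Savage zero-one law, it occurs infinitely often almost surely. When it occurs, there are $c>0$ and $\varepsilon$ with $f\le cg^\varepsilon$ on $A$ and $f\ge cg^\varepsilon$ on $B_0$. For the corresponding $t$,
$$\Delta(tf/c)\le\Delta_0(tf/c)\le\Delta_0(tg^\varepsilon)<0,$$
so $H\precsim K$ fails. ∎

When $H$ is the true distribution, condition b) says that $B$ is finite. In this case we can say more.

**Theorem 2.** Take $H=G\ne K$, with $A$ or $B$ finite.

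1) If both sets are finite, then almost surely $G\precsim K$ eventually.

2) If $A$ is infinite, then almost surely $G\precsim K$ holds for only finitely many $n$.

3) If $B$ is infinite, then almost surely $G\precsim K$ fails infinitely often, and
$$\liminf_n\Pr(G\precsim K)\le\exp\Big(-\min_i\frac{k_i}{g_i}\Big).\tag{5}$$
If in addition $S=\{0,1,\dots\}$ and $g_{i+1}/g_i\to0$, then equality holds in (5), while $\limsup_n\Pr(G\precsim K)=1$.

*Proof.* Part 2) and the first claim of 3) follow from Theorem 1.

Let $A$ be finite. Choose a finite $J\supseteq A$ that meets $B$ and satisfies $G(S\setminus J)<\min_Ag_i$. The hypotheses of Lemma 2 hold eventually. From then on,
$$G\precsim K\iff\max_Bf_i/g_i\le c_n,$$
where $c_n=\max_Af_i/k_i\to c=\max_Sg_i/k_i>1$. This gives 1).

Let $B$ be infinite and $0<\nu<1/c$. Let $i$ run through $B$ and take $n=\lfloor\nu/g_i\rfloor$. Cell $i$ is observed with probability tending to $1-e^{-\nu}$, and in that case $f_i/g_i\ge1/\nu>c$. Letting $\nu\uparrow1/c$ gives (5).

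Now suppose that $g_{i+1}/g_i\to0$, and fix $c'\in(1,c)$. Let $i_n$ minimize $|\log(ng_i)|$. Then $i_n\to\infty$, $ng_{i_n+1}\to0$ and $ng_{i_n-1}\to\infty$. Consequently
$$\sum_{i>i_n}ng_i\to0,\qquad\sum_{i<i_n}\frac1{ng_i}\to0 .$$
By the inequalities of Markov and Chebyshev, with probability tending to one no cell other than $i_n$ has $f_i>c'g_i$.

Pass to a subsequence along which $ng_{i_n}\to\nu\in[0,\infty]$. If $\nu$ is $0$ or $\infty$, then $\Pr(f_{i_n}>c'g_{i_n})\to0$. This happens along $n\sim(g_ig_{i+1})^{-1/2}$, so the upper limit of $\Pr(G\precsim K)$ is one.

Otherwise, let $N_\nu$ be Poisson with mean $\nu$, let $m=\lceil c'\nu\rceil$, and let $\Gamma_m$ be a sum of $m$ independent unit exponentials. Put $p_m(x)=\Pr(\Gamma_m\le mx)$. Then
$$\limsup\Pr(f_{i_n}>c'g_{i_n})\le\Pr(N_\nu\ge m)\le p_m(1/c').$$
The ratio $p_m'/p_1'$ is proportional to $(xe^{-x})^{m-1}$, which is nondecreasing on $[0,1]$. Hence $p_m-p_1$ attains its maximum over $[0,1]$ at an endpoint, and it vanishes at $0$. Teicher [13] proved that $\Pr(N_\lambda\le\lambda)>e^{-1}$ for all $\lambda$. Letting $\lambda\uparrow m$ gives $p_m(1)\le p_1(1)$. Therefore $p_m(1/c')\le1-e^{-1/c'}$, and letting $c'\uparrow c$ proves equality in (5). ∎

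The oscillation in 3) has the same origin as that of the maximum of a Poisson sample [1]: at most one cell at a time has an expected count of order one.

### 3.2 Exponential families

In this section and the next, $S=\{0,1,\dots\}$ and $H_\theta$ has masses
$$h_i(\theta)=a_i\,e^{\theta T_i-\psi(\theta)},\qquad a_i>0,\qquad 0=T_0<T_1\le T_2\le\dots\to\infty .$$
The parameter set is $\Theta=(-\infty,b]$, where $\psi$ is finite in a neighbourhood of $b$. The true distribution is $G=H_{\theta_0}$ with $\theta_0<b$. We write $\mu=\psi'$ for the mean of $T$.

**Definition 2.** The *undominated set* $U_n$ consists of those $\theta\in\Theta$ for which no other $\theta'\in\Theta$ satisfies $H_{\theta'}\precsim H_\theta$.

For observed cells with $T_i<T_j$, let
$$s_{ij}=\frac{\log(f_j/a_j)-\log(f_i/a_i)}{T_j-T_i}.$$
These are the slopes of chords in the plot of $\log(f_i/a_i)$ against $T_i$, known in the Poisson case as Hoaglin's Poissonness plot [5]. They satisfy
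$$\frac{f_i}{h_i(\theta)}>\frac{f_j}{h_j(\theta)}\iff\theta>s_{ij},\tag{6}$$
with equality of the ratios when $\theta=s_{ij}$. Once cell $0$ and some other cell have been observed, define
$$R_n=\max_{j\in S_F\setminus\{0\}}s_{0j},\qquad r_n(\theta)=\max_i\frac{f_i}{h_i(\theta)} .$$
For $\theta\ge R_n$, the maximum defining $r_n(\theta)$ is attained at cell $0$.

**Theorem 3.** With probability tending to one, the following statements hold together.

1) For all $\theta,\theta'\in\Theta$, we have $H_\theta\precsim H_{\theta'}$ if and only if $\theta\le\theta'$ and $r_n(\theta)\le r_n(\theta')$.

2) $U_n=\Theta\cap(-\infty,R_n]$.

3) Every $\theta\in\Theta$ with $\theta<R_n$ is the unique minimizer over $\Theta$ of $d_\phi(H_\theta)$ for
$$\phi(u)=u^{-\alpha}+w(1-u),$$
with suitable $\alpha,w>0$ depending on $\theta$ and on the sample. No $\theta>R_n$ is a minimizer for any strictly decreasing convex $\phi$.

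Moreover, $\sqrt n\,(R_n-\theta_0)\to+\infty$ in probability.

The divergences in 3) are power divergences [4] with a penalty on empty cells, as studied in [2].

*Proof.* Put $v=\sum_iT_i^2h_i(b)$. Choose a value $L$ of $T$ so large that $J=\{i:T_i\le L\}$ satisfies
$$L>2\sqrt v,\qquad\sum_{i\notin J}T_ih_i(b)<T_1h_0(b)h_1(b),\qquad G(S\setminus J)<\min_{T_i\le\mu(b)}g_i .$$
The second moment of $T$ increases with $\theta$, and so does $h_i(\theta)/(h_0(\theta)h_1(\theta))$ for $i\ge1$. Also $\mu(\theta)\ge T_1h_1(\theta)$. Hence, for all $\theta\in\Theta$,
$$L>\mu(\theta)+\sqrt{\psi''(\theta)},\qquad\sum_{i\notin J}T_ih_i(\theta)<\mu(\theta)h_0(\theta).\tag{7}$$
Almost surely, we eventually have
$$J\subseteq S_F,\qquad f(S\setminus J)\le\min_{T_i\le\mu(b)}f_i .\tag{8}$$
We assume (8) from now on. Let $q_n$ and $Q_n$ be the smallest and the largest of the slopes $s_{ij}$ with $i,j\in J$. Both converge almost surely to $\theta_0$, with error $O_P(n^{-1/2})$.

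*Step 1: the mass of the empty cells.* Let $m(\theta)=H_\theta(S\setminus S_F)$. We have
$$h_i'=h_i(T_i-\mu),\qquad h_i''=h_i\big((T_i-\mu)^2-\psi''\big).$$
By (7) and (8), both are positive for every empty cell. So $m'>0$ and $m''>0$ on $\Theta$. Together with (4), this proves the "only if" part of 1).

*Step 2: if $Q_n\le\theta<\theta'\le b$, $\theta'\ge R_n$ and $r_n(\theta)\le r_n(\theta')$, then $H_\theta\precsim H_{\theta'}$.*

Fix $t>0$ and put $W(\vartheta)=\sum_i\min(h_i(\vartheta),tf_i)$. We must show that $W(\theta)\ge W(\theta')$.

Suppose first that $h_0(\theta)>tf_0$. By (6), $h_i(\theta)>tf_i$ on all of $J$. Using (8) and $r_n(\theta')=f_0/h_0(\theta')$, we obtain
$$t-W(\theta)\le f(S\setminus J)\Big(t-\frac1{r_n(\theta)}\Big)_+\le f_0\Big(t-\frac1{r_n(\theta')}\Big)_+\le t-W(\theta').$$

Suppose next that $h_0(\theta)\le tf_0$. For $\vartheta\in(\theta,\theta')$, the set $E=\{i:h_i(\vartheta)<tf_i\}$ contains $0$, because $h_0$ is strictly decreasing. Each $\log h_i$ is strictly concave, so apart from finitely many $\vartheta$,
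$$W'(\vartheta)=\sum_{i\in E}h_i(\vartheta)\,(T_i-\mu(\vartheta)).$$
The same sum over all of $S$ is zero. Thus $W'\le0$ if $E$ contains every cell with $T_i<\mu(\vartheta)$. Otherwise some $j\notin E$ has $T_j<\mu(\vartheta)$, and then $j\in J$. By (6), every $i\in E\cap J$ has $T_i\le T_j$. Hence, by (7),
$$W'(\vartheta)\le-\mu(\vartheta)h_0(\vartheta)+\sum_{i\notin J}T_ih_i(\vartheta)<0 .$$
In both cases $W$ is nonincreasing on $[\theta,\theta']$.

*Step 3: if $\theta\in\Theta$, and either $\theta<q_n$, or $R_n>Q_n$ and $\theta<R_n$, then $\theta$ is a unique minimizer as in 3).*

We claim that every cell attaining $r_n(\theta)$ has $T_i\ge L$. If $\theta<q_n$, this follows from (6). If $R_n>Q_n$, then $R_n=s_{0j}$ for some $j\notin J$. For $i\in J\setminus\{0\}$, the slope $s_{0j}$ is a weighted average of $s_{0i}\le R_n$ and $s_{ij}$. Hence $s_{ij}\ge R_n>\theta$ for all $i\in J$, and (6) proves the claim.

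The function
$$D_\alpha(\vartheta)=\sum_{S_F}f_i\big(f_i/h_i(\vartheta)\big)^\alpha$$
is convex, since each $-\log h_i$ is convex. Its derivative at $\theta$ is
$$D_\alpha'(\theta)=-\alpha\sum_{S_F}f_i\big(f_i/h_i(\theta)\big)^\alpha(T_i-\mu(\theta)).$$
By the claim, this is negative for large $\alpha$. Put $w=-D_\alpha'(\theta)/m'(\theta)>0$. Then $D_\alpha+wm$ is strictly convex on $\Theta$ and stationary at $\theta$. It equals $d_\phi(H_\vartheta)$ for the function $\phi$ in 3). In particular, $\theta\in U_n$.

*Step 4: statements 2) and 3) hold whenever $R_n>Q_n$.*

For $\theta\in\Theta$ with $\theta\le R_n$, the maximum $r_n(\theta)$ is attained at a cell with $T_i\ge L$, and the ratio at such a cell is strictly decreasing in $\theta$. So $r_n$ is strictly decreasing up to $R_n$. Beyond $R_n$ it equals $f_0/h_0$ and is strictly increasing.

If $R_n\le b$, then $R_n$ is the unique minimizer of $r_n$, and so it is undominated by (4). By Steps 1 and 2, it dominates every larger parameter and gives strictly more mass to $S_F$. Step 3 and the remark after (4) complete this step.

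*Step 5: the size of $R_n$.* The variables $\sqrt n(s_{0j}-\theta_0)$ converge jointly in law to
$$\frac{Z_j}{T_j\sqrt{g_j}}-\frac{Z_0}{T_j\sqrt{g_0}} .$$
We have $T_j\sqrt{g_j}\to0$, because $T$ has a finite second moment. Almost surely, infinitely many $Z_j$ exceed $1$, so the supremum of the limits is $+\infty$. Hence $\sqrt n(R_n-\theta_0)\to+\infty$ in probability, and $\Pr(R_n>Q_n)\to1$.

*Step 6: the remaining pairs in 1).* Let $R_n>Q_n$, $\theta<\theta'$ and $r_n(\theta)\le r_n(\theta')$. By Step 4, $\theta'>R_n$. By Step 2, we may assume that $\theta<Q_n$. The estimates below are uniform over all such pairs.

Put $\delta=\theta'-\theta_0\le b-\theta_0$. By Step 5, any quantity of order $O_P(n^{-1/2})$ is $o_P(\delta)$. Fix a cell $j$ with $T_j>\mu(b)$. Taking logarithms in $f_j/h_j(\theta)\le f_0/h_0(\theta')$ gives
$$(s_{0j}-\theta)T_j\le\psi(\theta')-\psi(\theta)\le\mu(b)(\theta'-\theta).$$
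Therefore
$$(\theta_0-\theta)(T_j-\mu(b))\le\mu(b)\,\delta+T_j|s_{0j}-\theta_0| .$$
Since $T_j$ can be taken arbitrarily large and $\theta<Q_n$, it follows that $|\theta-\theta_0|=o_P(\delta)$. Hence
$$\max_J|h_i(\theta)/f_i-1|=o_P(\delta).$$

On the other hand, take a cell $l$ with $T_l=L$. Its derivative $h_l'$ is bounded below on $[\theta_0-1,b]$ by a constant $c>0$. So $h_l(\theta')-h_l(\theta)\ge c\delta/2$ with probability tending to one.

For $H=H_\theta$ and $K=H_{\theta'}$, the set $A$ contains $0$ and is contained in $\{i:T_i\le\mu(b)\}$. With (8), the hypotheses of Lemma 2 therefore hold with probability tending to one. Finally,
$$\max_Bf_i/h_i(\theta)\le r_n(\theta)\le r_n(\theta')=f_0/h_0(\theta'),$$
so Lemma 2 gives $H_\theta\precsim H_{\theta'}$. ∎

Part 3) does not conflict with the consistency of an estimator based on a fixed divergence. It describes what can be obtained by choosing the divergence afterwards: any underestimate, but no overestimate beyond $R_n$.

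### 3.3 The limit of the undominated set

Let
$$\sigma=\inf\Big\{s>0:\sum_ie^{-sT_i}<\infty\Big\}=\limsup_i\frac{\log i}{T_i}\in[0,\infty].$$
This is the abscissa of convergence of the Dirichlet series with exponents $T_i$. It measures the exponential growth rate of the number of cells with $T_i\le u$, and it depends neither on the weights $a_i$ nor on $\theta_0$.

**Theorem 4.** Under the assumptions of Section 3.2, the following hold almost surely.

1) The Hausdorff distance between $U_n$ and $\Theta\cap(-\infty,R_n]$ tends to zero.

2) $\liminf_nR_n\ge\theta_0$ and $\limsup_nR_n=\theta_0+\sigma$. In particular, $R_n\to\theta_0$ if and only if $\sigma=0$.

3) $\limsup_n(R_n-\theta_0)\log n=\infty$, even when $\sigma=0$.

4) If $T_i/\log i\to\tau\in(0,\infty)$ and $\log a_i/\log i$ has a finite limit, then $R_n\to\theta_0+\sigma=\theta_0+1/\tau$.

*Proof.* 1) Steps 1–4 above use only (8), which holds eventually. If $R_n>Q_n$, the two sets are equal. Otherwise $q_n\le R_n\le Q_n$, and Steps 2 and 3 give
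$$\Theta\cap(-\infty,q_n)\subseteq U_n\subseteq(-\infty,Q_n].$$
It remains to recall that $q_n$ and $Q_n$ tend to $\theta_0$.

2) We have $R_n\ge s_{01}\to\theta_0$. For any real $\theta$, put $w_i=a_ie^{\theta T_i}$. Then
$$R_n>\theta\iff\max_{j\ge1}f_j/w_j>f_0/w_0,$$
and $g_i/w_i$ is proportional to $e^{-(\theta-\theta_0)T_i}$.

If $\theta-\theta_0>\sigma$, Lemma 1 shows that $f_i/w_i\to g_i/w_i$ uniformly in $i$. Since $g_0/w_0>\sup_{j\ge1}g_j/w_j$, eventually $R_n\le\theta$. If $\theta-\theta_0<\sigma$, the series $\sum g_i/w_i$ diverges, and Lemma 1 gives $R_n>\theta$ infinitely often.

3) For $j\in S_F\setminus\{0\}$ we have $f_j\ge1/n$, and so
$$R_n-\theta_0\ge\frac{-\log(ng_j)-\log(f_0/g_0)}{T_j}.\tag{9}$$
Put $Y_n=-\log(ng_{X_n})$. By Lemma 1 with $w=g$, $Y_n\to\infty$ along a subsequence. The series $\sum g_je^{(b-\theta_0)T_j}$ converges, so $T_j\le C(1-\log g_j)$ for a constant $C$. Along the subsequence, (9) with $j=X_n$ eventually gives
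$$(R_n-\theta_0)\log n\ge\frac{(Y_n-1)\log n}{C(1+\log n+Y_n)}\to\infty .$$

4) Here $g_i=i^{-\beta+o(1)}$ for some finite $\beta$, and $\beta>1$ because $\sum g_ie^{(b-\theta_0)T_i}$ converges. Let $M_n$ be the largest observation and let $0<\gamma<1/(\beta-1)$. Then
$$\Pr(M_n\le n^\gamma)\le\exp\big(-n^{1-\gamma(\beta-1)+o(1)}\big),$$
which is summable. So $M_n>n^\gamma$ eventually, and (9) with $j=M_n$ yields $\liminf(R_n-\theta_0)\ge(\beta-1/\gamma)/\tau$. Let $\gamma\uparrow1/(\beta-1)$ and use 2). ∎

### 3.4 Applications to some well known families

**Example 1.** For the Poisson family, $T_i=i$ and $\sigma=0$. Fix any upper bound for the mean $\lambda$ that exceeds the true mean $\lambda_0$. With probability tending to one, the undominated means in this range are exactly those with
$$\lambda\le\max_{i\ge1}\big(i!\,f_i/f_0\big)^{1/i}.$$
The right side converges almost surely to $\lambda_0$, but not at the rate $1/\log n$.

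In [8, Example 2], a sample of size 20 from $P(4)$ gives $P(3.8)\precsim P(4.2)$. This relation does not persist. Almost surely the two distributions are eventually incomparable. The relation $P(4.2)\precsim P(3.8)$ fails by Theorem 1. The opposite relation fails by (4), because the likelihood ratio of $P(4)$ to $P(3.8)$ is unbounded.

By Theorem 2, the probability that the true distribution dominates $P(\lambda)$ tends to zero for $\lambda<\lambda_0$. For $\lambda>\lambda_0$, its upper limit is $1$ and its lower limit is
$$\exp\big(-e^{-(\lambda-\lambda_0)}\big).$$
For $\lambda_0=4$ and $\lambda=4.2$, the probability therefore oscillates forever, with lower limit about $0.441$.

**Example 2.** Consider the zeta family $x^{-\beta}/\zeta(\beta)$ on $x=1,2,\dots$, with $\beta\ge\beta_1>1$ and true exponent $\beta_0>\beta_1$. Here $\theta=-\beta$, $T=\log x$ and $\sigma=1$. By Theorem 4, the set of undominated exponents converges almost surely to
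$$[\max(\beta_1,\beta_0-1),\infty).$$
Thus the pre-order is inconsistent on both sides of $\beta_0$. If $\beta_0=3$ and $\beta_1\le2$, Theorem 3 shows that, with probability tending to one, any given exponent above 2 is the minimum divergence estimate for a suitable divergence.

**Example 3.** The assumption that $A$ or $B$ is finite cannot be dropped from Section 3.1. On $S=\mathbb Z$, let
$$g_x\propto e^{-\ell|x|},\qquad k_x\propto e^{-\ell|x|+\delta x},\qquad\kappa=\ell/\delta>1,$$
with $\delta>0$. We show that almost surely $G\precsim K$ eventually, although both sets are infinite.

Fix a small $\eta>0$, and call a cell *rare* if $g_x<n^{-1+\eta}$. By Chernoff bounds and the Borel–Cantelli lemma, the following hold eventually:

- $|f_x/g_x-1|\le1/2$ on all cells that are not rare;
- the rare cells have total mass $O(n^{-1+\eta})$ under both $G$ and $F$;
- no cell with $g_x<n^{-1-\eta}$ is observed.

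In particular, $\max f_x/g_x\le Cn^{2\eta}$. We check (1) on three ranges, writing $c$ for positive constants.

For $t\le1/2$, use the second line of (2). The sum $\sum(tf_x-g_x)_+$ vanishes if $t\le n^{-2\eta}/C$, and is $O(n^{-1+\eta})$ otherwise. In the latter case, the largest $x\le0$ with $k_x\le tg_x/4$ has $g_x\ge ct^\kappa$, so it is not rare if $\eta$ is small. This cell gives
$$tf_x-k_x\ge tg_x/4\ge cn^{-2\eta(1+\kappa)},$$
which exceeds $O(n^{-1+\eta})$ for small $\eta$.

For $t\ge2$, use the third line of (2). We have $\sum(g_x-tf_x)_+=O(n^{-1+\eta})$. The first $x>0$ with $g_x<n^{-1-\eta}$ is unobserved, and it contributes $k_x\ge cn^{-(1+\eta)(1-1/\kappa)}$. This is again larger for small $\eta$.

On $[1/2,2]$, the function $\Delta(tf)$ converges uniformly to $\Delta(tg)$. The limit is continuous and strictly positive, because $k_x/g_x$ takes arbitrarily small and arbitrarily large values.

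## 4 Conclusion

On a finite support, the true distribution eventually dominates every fixed alternative. On an infinite support, two features of the tail come into play: the mass assigned to the empty cells, and the largest ratio of observed to expected frequency. In the exponential families of Section 3.2, these two quantities determine the whole pre-order with probability tending to one. The pre-order then supplies the upper bound $R_n$ for the parameter and no lower bound, and the upper limit of $R_n$ exceeds the true parameter by exactly $\sigma$. We have not obtained a general criterion for pairs whose masses cross infinitely often or differ with opposite signs in two tails, and families with several parameters remain to be studied.
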